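# Bound Factor Products Imply Every Scale Invariant Polyhedral Box Relaxation That Branching Cannot Weaken

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Reformulation-Linearization Technique (RLT) of Sherali and Tuncbilek bounds a polynomial program over a box by linearizing products of bound factors, and it branches at the linear programming solution. We ask which other inequalities could replace these products. The candidates are all polyhedral relaxations of the monomials that depend on the box alone and are invariant under shifting and rescaling the variables. We prove that if splitting at the linear programming solution, in any variable, never lowers the bound of such a relaxation, then all its inequalities are implied by bound factor products of some finite order. We also determine exactly which sets of splitting ratios force this conclusion when each child relaxation must lie inside its parent. When inclusion is required for all ratios, the worst-case number of factors needed per variable is exponential in the number of facets, for fixed degree. Under the same requirement, the projected RLT polytope is the unique bounded relaxation with the fewest vertices for its relative error on the squared terms.

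**Key words.** Reformulation-linearization, polynomial programs, branch and bound, inclusion isotonicity, Bernstein polynomials.

## 1. Introduction

We consider linear programming bounds for the polynomial program

$$\mathrm{PP}(\Omega):\quad \text{Minimize}\ \{\phi_0(x):\ \phi_r(x)\ge 0\ \text{for } r=1,\dots,R,\ \ x\in\Omega\},$$

where $\Omega=\{x: l_j\le x_j\le u_j,\ j=1,\dots,n\}$ and $l_j<u_j$. Sherali and Tuncbilek (1992) obtain such bounds from the constraints

$$\prod_{j\in J_1}(x_j-l_j)\prod_{j\in J_2}(u_j-x_j)\ge 0, \tag{1}$$

in which indices may repeat, by substituting a new variable $X_J$ for each monomial. Their algorithm splits $\Omega$ at the value that one variable takes in the linear programming solution, and builds (1) afresh on each piece. The constraints of the parent can be discarded, because those of either child imply them.

Many further inequalities have been proposed for this framework, including grid factor products (Sherali and Tuncbilek, 1997) and semidefinite cuts (Sherali and Fraticelli, 2002). This raises a question about the original construction. *Which finite systems of inequalities can be rebuilt on each box, as (1) is, without the bound ever getting worse?*

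That bound factor products have this property is well known, also in the language of Bernstein coefficients. Hong and Stahl (1995) proved that the Bernstein range enclosure shrinks with the interval. Garloff, Jansson, and Smith (2003), the closest earlier work, proved this for the convex hull of the control points, and showed by examples that two simpler enclosures lack the property. Barros-González *et al.* (2026) showed that RLT bounds can fall on degenerate boxes, which we exclude. Barry and Goldman (1988) and Carnicer and Peña (1993) characterized the Bernstein basis among bases, by its subdivision algorithm and by shape preservation. We know of no converse that applies to arbitrary systems of inequalities.

A converse does not follow from the theorem of Handelman (1988), which represents every *strictly* positive polynomial on $\Omega$ by products (1). An inequality that is tight somewhere on the box has zeros, and even one zero at a corner can rule out a representation. Section 5 gives an example; Castle, Powers, and Reznick (2011) study this phenomenon on the simplex.

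We prove the converse for polyhedral relaxations that depend only on the box and are invariant under shifts and rescalings. If branching at the linear programming solution, in any variable, cannot lower the bound, then finitely many constraints (1) imply the whole relaxation (Theorem 1). Theorem 2 characterizes the sets of splitting ratios for which inclusion of child in parent has the same consequence. One ratio is never enough, two can be, and any infinite set is. For inclusion at all ratios, Theorem 3 bounds the order of the products, and Theorem 4 shows that RLT has the fewest possible vertices for its accuracy. The last result is analogous to the theorem of Aldous and Shepp (1987) that the Erlang law is the least variable phase-type law. Polytopes invariant under a flow were used in that subject by O'Cinneide (1991).

Section 2 defines the class of relaxations. Section 3 proves the domination theorems and Section 4 the extremal theorem. An example follows in Section 5, and Section 6 lists open questions.

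## 2. Scale Invariant Linear Bounding Problems

Let $V$ be spanned by a finite set of monomials that is closed under taking divisors and contains $x_1,\dots,x_n$ and some nonlinear monomial. Let $d$ be the largest exponent of a single variable in $V$, or $2$ if that is greater. All $\phi_r$ are taken from $V$.

We identify a point $(x,X)$ of the linearized space with the linear functional $L$ on $V$ that has $L(1)=1$ and sends each monomial to its coordinate. The points satisfying $X_J=\prod_{j\in J}x_j$ for all $J$ are the evaluations $E_y:p\mapsto p(y)$.

A *scheme* is a polyhedron $K$ of such functionals that contains $E_y$ for all $y\in[0,1]^n$, and on which $0\le L(x_j)\le1$. It is carried to any box by

$$K(\Omega)=\{p\mapsto L(p_\Omega):L\in K\},\qquad p_\Omega(x)=p\big(l_1+(u_1-l_1)x_1,\dots,l_n+(u_n-l_n)x_n\big).$$

Thus the relaxation does not depend on the origin or unit in which a variable is measured. The bounding problem is

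$$\mathrm{LP}_K(\Omega):\quad\text{Minimize}\ \{L(\phi_0):\ L(\phi_r)\ge0\ \text{for } r=1,\dots,R,\ \ L\in K(\Omega)\}.$$

Formulations with further auxiliary variables are covered by taking $K$ to be their projection.

The evaluations affinely span the linearized space, so $K$ is full dimensional. Let $L(g_i)\ge0$, $i=1,\dots,N$, be its facet inequalities. Each $g_i$ is nonnegative on the unit cube. By Farkas' lemma, the valid inequalities of $K$ form the cone

$$C(K)=\{p\in V:L(p)\ge0\ \ \forall L\in K\}=\operatorname{cone}(1,g_1,\dots,g_N).$$

For $0<\theta<1$, let $R^-_{j,\theta}$ and $R^+_{j,\theta}$ denote the substitutions $x_j\mapsto\theta x_j$ and $x_j\mapsto\theta+(1-\theta)x_j$. They correspond to the two pieces of a split in ratio $\theta$. We drop $j$ when there is one variable. Two kinds of monotonicity will be used.

* $K$ is *nonregressive* if the following holds for every feasible $\mathrm{PP}(\Omega)$. Suppose that $\mathrm{LP}_K(\Omega)$ has a unique optimum $(\bar x,\bar X)$, which is not an evaluation. Then for every $j$ with $l_j<\bar x_j<u_j$, neither piece of the split at $x_j=\bar x_j$ has a smaller bound than $\Omega$.
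* For nonempty $\Theta\subseteq(0,1)$, $K$ is $\Theta$-*nested* if $K(\Omega')\subseteq K(\Omega)$ for each piece $\Omega'$ of each split with ratio in $\Theta$. Equivalently, all $R^\pm_{j,\theta}$ with $\theta\in\Theta$ preserve $C(K)$. For $\Theta=(0,1)$ we simply say *nested*.

Nested schemes are nonregressive.

Next we place RLT in this class. Let $H_m$ be the cone generated by the products

$$\prod_{j=1}^n\binom m{k_j}x_j^{k_j}(1-x_j)^{m-k_j},\qquad k\in\{0,\dots,m\}^n. \tag{2}$$

Up to constants, these are products (1) of order $nm$ for the unit cube. They sum to $1$ and form a basis of the polynomials of degree at most $m$ in each variable. The dual basis consists of the Bernstein coefficient functionals

$$b_k(x^\alpha)=\prod_{j=1}^n\binom{k_j}{\alpha_j}\Big/\binom m{\alpha_j}. \tag{3}$$

Such a polynomial $p$ lies in $H_m$ exactly when all $b_k(p)\ge0$. Multiplication by $x_j+(1-x_j)$ shows that $H_m\subseteq H_{m+1}$.

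For $m\ge d$, linearizing (2) and projecting to the coordinates of $V$ gives the scheme

$$K_m=\operatorname{conv}\{b_k|_V\},\qquad C(K_m)=H_m\cap V.$$

It is nested, since $R^\pm_{j,\theta}$ sends each of $x_j$ and $1-x_j$ to a nonnegative combination of the two. We say that $K$ is *dominated at level* $m\ge d$ if $C(K)\subseteq H_m$. This means $K_m\subseteq K$, so RLT then gives at least as good a bound as $K$ for every program and every box.

Our first lemma translates the algorithmic condition into a condition on facets.

**LEMMA 1.** *Let $K$ be nonregressive. For every $i$ and $j$ there is an infinite set $\Theta_{ij}\subseteq(0,1)$ such that $R^\pm_{j,\theta}g_i\in C(K)$ for all $\theta\in\Theta_{ij}$.*

*Proof.* If the coordinate $x_j$ is constant on the $i$th facet, then $g_i$ is an affine function of $x_j$ alone. All its restrictions are then nonnegative combinations of $x_j$ and $1-x_j$, which lie in $C(K)$.

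Otherwise, choose a monomial $x_ax_b\in V$. The irreducible quadratic $X_{ab}-x_ax_b$ does not vanish identically on any hyperplane. Hence it is nonzero on a nonempty open part of the relative interior of the facet. The values of $x_j$ on that part form a nonempty open set $\Theta_{ij}\subseteq(0,1)$. Fix $\theta\in\Theta_{ij}$ and a point $L$ of that part with $L(x_j)=\theta$.

Suppose that $R^-_{j,\theta}g_i\notin C(K)$, and let $\Omega'$ be the piece $x_j\le\theta$ of the unit cube. Then some $L'\in K(\Omega')$ has $L'(g_i)<0$. On the segment from $L'$ to $E_0$ we have $x_j<\theta$, except possibly at $L'\ne L$. The segment therefore misses $L$, and there is $h\in V$ with

$$L(h)=0,\qquad L'(h)>0,\qquad E_0(h)>0.$$

Choose constraints $\phi_r$ whose linearizations define $\operatorname{conv}\{L,L',E_0\}$. Put $\phi_0=g_i+\varepsilon h$, with $\varepsilon>0$ so small that $L'(\phi_0)<0$. The origin is feasible for this program. On the unit cube the bounding problem has the unique optimum $L$, of value $0$, and $L$ is not an evaluation. On $\Omega'$ the point $L'$ is feasible and has negative value, a contradiction. For $R^+_{j,\theta}$, use the point $(1,\dots,1)$ in place of the origin. □

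**REMARK 1.** *Scope of the Model.* Neither polyhedrality nor invariance can be dropped from our results. The convex constraint $X_{jj}\ge x_j^2$ is invariant and nested. A cut that is passed unchanged to all descendants, as in Ceán-Romero *et al.* (2026), preserves nestedness but not invariance. Products that involve the constraints $\phi_r$ depend on more than the box, and are not part of a scheme.

## 3. Domination by Bound Factor Products

We first treat one variable, with estimates that are uniform in the coefficients of the inequalities. This uniformity will permit an induction over the variables.

Fix nonempty sets $\Theta_1,\dots,\Theta_N\subseteq(0,1)$. A *closed family* is a list $f_1,\dots,f_N$ of univariate polynomials of degree at most $d$, nonnegative on $[0,1]$, such that

$$R^\pm_\theta f_i\in C:=\operatorname{cone}(1,f_1,\dots,f_N)\qquad\forall\,\theta\in\Theta_i,\ \ i=1,\dots,N. \tag{4}$$

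A zero member can be replaced by $1$ without changing $C$. We therefore assume $\int_0^1f_i=1$ in the proofs. The reflections $f_i(1-t)$ form a closed family for the sets $1-\Theta_i$.

The main step controls the Bernstein coefficients near an endpoint, where the $f_i$ may vanish or nearly vanish.

**LEMMA 2.** *Choose $\theta_i\in\Theta_i$ and a number $\Lambda$ with $\Lambda\ge1+2/[\theta_i^{d-1}(1-\theta_i)]$ for all $i$. Put $\sigma_0=\Lambda^{-Nd(d+1)-2}$. For every closed family, every $f\in C$ and every $m\ge d$,*

$$f(0)+\sigma_0f'(0)\ge0\qquad\text{and}\qquad b_k(f)\ge0\quad\text{for }0\le k\le\sigma_0m .$$

*Proof.* Write $f_i=\sum_ra_{ir}t^r$, and consider the scales $\sigma=\Lambda^{-2s}$ for $s=1,\dots,Nd(d+1)/2+1$. For two nonzero terms of the same $f_i$, the ratio of their moduli at $t=\sigma$ lies in $(1/\Lambda,\Lambda)$ for at most one $s$. There are at most $Nd(d+1)/2$ such pairs. We can thus fix $\sigma\in[\sigma_0,1)$ at which the nonzero terms of each $f_i$ differ pairwise in modulus by a factor of at least $\Lambda$. Summing a geometric series gives the following fact.

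> (∗) A nonempty sum of distinct nonzero terms $a_{ir}\sigma^r$ of one $f_i$, taken with weights in $[1/(\Lambda-1),1]$, has the sign of the term of largest modulus.

In particular, $f_i(\sigma)>0$.

Let $T_q(\sum_r a_rt^r)=\sum_{r\le q}a_r\sigma^r$. We claim that $T_q\ge0$ on $C$ for $q=0,\dots,d$. Suppose this fails for some $q$, necessarily $q<d$. Then

$$\mu=\max_i\,[-T_q(f_i)/f_i(\sigma)]>0 .$$

The functional $F=T_q+\mu E_\sigma$ is nonnegative on $C$ and vanishes at a maximizing $f_i$. For this $i$, put $c_r=a_{ir}\sigma^r$, $\theta=\theta_i$ and $\tau=(\theta^q+\theta^{q+1})/2$. We have $\sum_{r\le q}c_r<0$, and therefore $\sum_{r>q}c_r>0$. By (4),

$$0\le F(R^-_\theta f_i)-\tau F(f_i)=(1+\mu)\sum_{r\le q}(\theta^r-\tau)c_r-\mu\sum_{r>q}(\tau-\theta^r)c_r. \tag{5}$$

The weights in both sums lie between $\theta^q(1-\theta)/2\ge1/(\Lambda-1)$ and $1$. By (∗), each sum has the same sign as the corresponding unweighted sum. The right side of (5) is thus negative, and this contradiction proves the claim.

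The cases $q=0,1$ give the first assertion, since $\sigma_0\le\sigma$. For the second, put $w_r=b_k(t^r)/\sigma^r$ for $r\le d$, and $w_{d+1}=0$. If $r\le k$ and $r<d$, then

$$\frac{w_{r+1}}{w_r}=\frac{k-r}{(m-r)\sigma}\le\frac k{m\sigma}\le1,$$

while $w_r=0$ for $r>k$. Hence $w_r$ is nonincreasing, and summation by parts gives $b_k(f)=\sum_{q=0}^d(w_q-w_{q+1})T_q(f)\ge0$. □

In the interior, the only obstruction is a finite set of zeros that is reproduced by splitting. The relative position of a point $z\neq\theta$ within its piece is

$$S_\theta(z)=z/\theta\ \ \text{if } z<\theta,\qquad S_\theta(z)=(z-\theta)/(1-\theta)\ \ \text{if } z>\theta .$$

Call $\Theta$ *exceptional* if some nonempty finite set $A\subset(0,1)$ satisfies $S_\theta(A\setminus\{\theta\})\subseteq A$ for all $\theta\in\Theta$. For fixed $z$, the map $\theta\mapsto S_\theta(z)$ is at most two-to-one. Consequently, no infinite set is exceptional.

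**LEMMA 3.** *Suppose that all $\Theta_i$ are infinite, or that all equal one nonexceptional set. Then there is an $m\ge d$, depending only on $d$ and $\Theta_1,\dots,\Theta_N$, such that every closed family lies in $H_m$.*

*Proof.* Given a closed family, let $A$ be the finite set of zeros of $f_1\cdots f_N$ in $(0,1)$. Let $z\in A$, say $f_i(z)=0$, and let $\theta\in\Theta_i\setminus\{z\}$. One of $R^\pm_\theta f_i$ is a nonzero element of $C$ that vanishes at $S_\theta(z)$. The generators are nonnegative, so one of them vanishes there, and $S_\theta(z)\in A$. Under either hypothesis this forces $A=\emptyset$.

The normalized closed families form a compact set. They are bounded because $\int_0^1|f|$ is a norm. For fixed $i$ and $\theta$, the multipliers that express (4) are nonnegative and sum to $\int_0^1R_\theta^\pm f_i$. They are therefore bounded, and (4) passes to limits.

Choose $\Lambda$ so that Lemma 2 applies both to the closed families and to their reflections. By compactness and the absence of interior zeros, there is $c>0$ such that $f_i\ge c$ on $[\sigma_0,1-\sigma_0]$ for every normalized closed family. By (3), $b_k(f)-f(k/m)\to0$ as $m\to\infty$, uniformly in $k$ and on bounded sets of polynomials of degree at most $d$. Hence a single $m$ gives $b_k(f_i)\ge0$ whenever $k/m\in[\sigma_0,1-\sigma_0]$. Lemma 2 and its reflection cover the other $k$. □

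When all ratios are available, compactness can be replaced by an estimate.

**LEMMA 4.** *If all $\Theta_i=(0,1)$, then Lemma 3 holds with $m=(6d)^{9Nd^2}$.*

*Proof.* Take $\theta_i=1-1/d$ for the family and for its reflection. Since $\theta_i^{d-1}\ge1/e$ and $d\ge2$, we may take $\Lambda=6d$. It remains to treat $y=k/m\in[\sigma_0,1-\sigma_0]$.

Let $f\in C$ and $0<z<1$. Apply the first assertion of Lemma 2 to $R_z^+f$, and its reflection to $R_z^-f$. This gives

$$-\frac{f(z)}{\sigma_0(1-z)}\le f'(z)\le\frac{f(z)}{\sigma_0z}.$$

With $\rho=\sigma_0^2/2$, we get $|f'|\le f/\rho$ on $[y-\rho,y+\rho]$, and so $0\le f\le e f(y)$ there. Markov's inequality states that $\|p'\|_\infty\le(d^2/\rho)\|p\|_\infty$ on an interval of length $2\rho$ when $\deg p\le d$. Applying it $r$ times yields

$$|f^{(r)}(y)|\le e f(y)\,(d^2/\rho)^r. \tag{6}$$

Let $z_1,\dots,z_m$ consist of $k$ copies of $1-y$ and $m-k$ copies of $-y$. By (3), $b_k(t^r)$ is the average product of $r$ entries, in distinct positions, of the zero-one list $(z_i+y)$. By binomial expansion, $b_k((t-y)^r)$ is the same average for $(z_i)$. It is thus the coefficient of $w^r$ in $\prod_i(1+z_iw)$, divided by $\binom mr$.

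Since $\sum z_i=0$ and $\sum z_i^2\le m/4$, for complex $w$ we have

$$\Big|\prod_i(1+z_iw)\Big|^2=\prod_i\big(1+2z_i\operatorname{Re}w+z_i^2|w|^2\big)\le e^{m|w|^2/4}.$$

Cauchy's estimate on $|w|^2=4r/m$ bounds the coefficient by $(em/4r)^{r/2}\le(m/r)^{r/2}$. Using $\binom mr\ge(m/r)^r$ and $r^{r/2}\le r!$, we obtain $|b_k((t-y)^r)|\le r!\,m^{-r/2}$.

Now $b_k(t-y)=0$, so Taylor's formula and (6) give

$$b_k(f)\ge f(y)\Big[1-e\sum_{r\ge2}\Big(\frac{d^2}{\rho\sqrt m}\Big)^r\Big].$$

The bracket is at least $1-e/6>0$ once $m\ge9d^4/\rho^2$. Finally,

$$9d^4/\rho^2=36d^4\sigma_0^{-4}\le(6d)^{4Nd(d+1)+12}\le(6d)^{9Nd^2}.\qquad\square$$

We now pass to $n$ variables.

**LEMMA 5.** *Let $K$ be a scheme, and let $\Theta_{ij}$ be nonempty sets with $R^\pm_{j,\theta}g_i\in C(K)$ for $\theta\in\Theta_{ij}$. Let $m\ge d$ be such that, for each $j$, all closed families for $\Theta_{1j},\dots,\Theta_{Nj}$ lie in the univariate cone $H_m$. Then $K$ is dominated at level $m$.*

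*Proof.* We show by induction on $j$ that applying any univariate functionals $b_{k_1},\dots,b_{k_j}$ to the first $j$ variables of any $g_i$ leaves a polynomial that is nonnegative on $[0,1]^{n-j}$. This holds for $j=0$.

For the step, fix $k_1,\dots,k_{j-1}$ and values in $[0,1]$ for $x_{j+1},\dots,x_n$. Let $U$ be the linear map that applies these functionals and inserts these values, leaving a polynomial in $x_j$. By induction, each $Ug_i$ is nonnegative on $[0,1]$. Moreover, $U1=1$ and $UR^\pm_{j,\theta}=R_\theta^\pm U$. Hence $Ug_1,\dots,Ug_N$ is a closed family, and $b_{k_j}(Ug_i)\ge0$ for all $k_j$. This completes the induction.

The case $j=n$ says that every $g_i$ lies in $H_m$. □

**THEOREM 1 (Domination Result).** *Every nonregressive scheme is dominated at some finite level. Consequently, for $p\in V$, the inequality $L(p)\ge0$ is valid for some nonregressive scheme if and only if $p$ is a nonnegative combination of products of the bound factors $x_j$ and $1-x_j$.*

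*Proof.* Take the sets $\Theta_{ij}$ from Lemma 1. For each $j$, Lemma 3 supplies a level. Apply Lemma 5 with the largest of them. Conversely, if $p\in V$ is a nonnegative combination of bound factor products, then $p\in H_m\cap V=C(K_m)$ for large $m$, and $K_m$ is nonregressive. □

The next result concerns algorithms that restrict the splitting ratio, as bisection does.

**THEOREM 2 (Prescribed Ratios).** *Let $\Theta\subseteq(0,1)$ be nonempty. If $\Theta$ is not exceptional, then every $\Theta$-nested scheme with $N$ facets is dominated at a level that depends only on $N$, $d$ and $\Theta$. If $\Theta$ is exceptional, then some $\Theta$-nested scheme for univariate quadratics is dominated at no level.*

*Proof.* The first assertion follows from Lemmas 3 and 5 with $\Theta_{ij}=\Theta$.

For the second, let $A$ be a finite set as in the definition of exceptional. Define $K$ by the polynomials $t^2$, $t(1-t)$, $(1-t)^2$, and $(t-z)^2$ for $z\in A$. For $\theta\in\Theta$, each $R_\theta^\pm(t-z)^2$ is a positive multiple of some $(t-z')^2$. Either $z'=S_\theta(z)\in A$, or $z'\notin(0,1)$, in which case $(t-z')^2\in H_2$. So $K$ is $\Theta$-nested. However, $(t-z)^2$ lies in no $H_m$ when $z\in A$, because nonzero elements of $H_m$ are positive on $(0,1)$. □

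**REMARK 2.** *Small Sets of Ratios.* A single ratio is exceptional, with $A=\Theta$. So is the golden section pair $\{\gamma,\gamma^2\}$, where $\gamma=(\sqrt5-1)/2$, again with $A=\Theta$.

In contrast, $\{1/2,2/3\}$ is not exceptional. Suppose that $A$ were a suitable set. Every orbit of $S_{1/2}$ in $A$ reaches $1/2$ or repeats, so the elements of $A$ are rational. The largest element $z$ is at least $1/2$. If its 2-adic valuation is positive, then $2z-1\in A$ has valuation $0$. Hence the least valuation on $A$ is at most $0$. Let $z'$ be the smallest element with this least valuation, and note that $z'\ne2/3$. If $z'<2/3$, then $3z'/2\in A$ has smaller valuation. If $z'>2/3$, then $3z'-2\in A$ is a smaller element with the same valuation. Both are impossible.

**THEOREM 3 (Size of the Level).** *Every nested scheme with $N$ facets is dominated at level $(6d)^{9Nd^2}$. For each $N\ge4$, some nested scheme for univariate quadratics has at most $N$ facets and is not dominated at any level below $(3/2)^{N-3}$.*

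*Proof.* Lemmas 4 and 5 give the upper bound. For the lower bound, put

$$f_s(t)=t^2-2^{-s}t+3^{-s},\qquad s\ge0 .$$

These polynomials have negative discriminant, and $f_0\in H_2$. Define $K$ by the three generators of $H_2$ together with $f_1,\dots,f_{N-3}$.

Let $D^-=-t\,\frac{d}{dt}$ and $D^+=(1-t)\frac d{dt}$. Both $D^\pm+2$ preserve $H_2$, and for $s\ge1$,

$$(D^-+3)f_s=f_{s-1},\qquad (D^++3+2^{s+1})f_s=f_{s-1}+2^{s+1}t^2+\big[2(2/3)^s-2^{-s}\big].$$

The bracket is positive. Hence $D^\pm+c$ preserve the closed cone $C(K)$ for large $c$. So do $\exp(\lambda D^\pm)=e^{-\lambda c}\exp(\lambda(D^\pm+c))$ for all $\lambda>0$. These operators are $R^-_\theta$ with $\theta=e^{-\lambda}$ and $R^+_\theta$ with $\theta=1-e^{-\lambda}$. Thus $K$ is nested.

Finally, $b_1(f_s)=3^{-s}-2^{-s}/m$, which is negative when $m<(3/2)^s$. Take $s=N-3$. □

## 4. The Smallest Nested Bounding Problem

Domination leaves open whether some other nested scheme reaches a given accuracy with a simpler polytope. Assume now that $V$ contains every $x_j^2$. We say that $K$ has *relative error at most* $\kappa$ if

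$$x_j^2-X_{jj}\le\kappa\,x_j(1-x_j)\qquad\forall\,(x,X)\in K,\ \ j=1,\dots,n. \tag{7}$$

Here $x_j(1-x_j)$ is the height of the convex hull of the parabola. Thus (7) is a gap ratio of the kind studied by Luedtke, Namazifar, and Linderoth (2012). We again begin with one variable.

**LEMMA 6.** *Let $m\ge2$. Let $Q$ be a nonempty polytope in the plane of $(L(t),L(t^2))$ that lies in the strip $0\le L(t)\le1$, is invariant under all maps $L\mapsto L\circ R_\theta^\pm$, and satisfies (7) with $\kappa=1/(m-1)$. Then the lower boundary of $Q$ has at least $m+1$ vertices. If it has exactly $m+1$, they are $b_0,\dots,b_m$.*

*Proof.* Restricting to intervals that shrink to $y$ shows that $E_y\in Q$ for all $y\in[0,1]$. The lower vertices can therefore be written as $L_k=(\xi_k,\xi_k^2-v_k)$, where $0=\xi_0<\dots<\xi_s=1$.

The edge from $L_{k-1}$ to $L_k$ is defined by a polynomial $g=t^2-\alpha t+\beta$ that is nonnegative on $Q$ and zero at both ends of the edge. Differentiating the invariance condition gives $L_k(D^-g)\ge0$ and $L_{k-1}(D^+g)\ge0$. These inequalities read

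$$\xi_k-\frac{v_k}{\xi_k}\ \le\ \frac\alpha2\ \le\ \xi_{k-1}+\frac{v_{k-1}}{1-\xi_{k-1}} .$$

With $h_k=\xi_k-\xi_{k-1}$, it follows from (7) that

$$h_k\le\frac{v_k}{\xi_k}+\frac{v_{k-1}}{1-\xi_{k-1}}\le\frac{1-h_k}{m-1}. \tag{8}$$

Thus $h_k\le1/m$, and $s\ge m$. If $s=m$, equality holds throughout (8) for every $k$. Then $\xi_k=k/m$ and $v_k=\xi_k(1-\xi_k)/(m-1)$, which by (3) means $L_k=b_k$. □

**THEOREM 4 (Extremal Result).** *Let $V$ contain all $x_j^2$, and let $m\ge2$ be an integer. A bounded nested scheme $K$ with relative error at most $1/(m-1)$ has at least $(m+1)^n$ vertices. Equality holds if and only if $m\ge d$ and $K=K_m$.*

*Proof.* Let $m\ge d$. The scheme $K_m$ satisfies (7) with $\kappa=1/(m-1)$, since these constraints are convex and hold at each $b_k$. It has at most $(m+1)^n$ vertices. It therefore suffices to prove the lower bound and the "only if" part.

Suppose that a nonempty face $G$ of $K$ is invariant under restriction in the variables $x_j,\dots,x_n$. Lemma 6 applies to its projection on $(x_j,X_{jj})$. The preimages in $G$ of the lower vertices are at least $m+1$ disjoint nonempty faces. Each is invariant under restriction in $x_{j+1},\dots,x_n$, because those maps do not change $x_j$ or $X_{jj}$. Starting from $G=K$ and taking $j=1,\dots,n$ in turn, we obtain at least $(m+1)^n$ disjoint nonempty faces. This proves the lower bound.

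Now assume equality. Every application of Lemma 6 must then give exactly $m+1$ faces. So the vertices of $K$ can be labeled $L_k$, $k\in\{0,\dots,m\}^n$, with $L_k=b_k$ on the space

$$W=\operatorname{span}\{1,\,x_j,\,x_j^2:\ j=1,\dots,n\}.$$

We must determine $L_k$ on the remaining monomials.

Let $D_j=-x_j\,\partial/\partial x_j$, and let $\mathbf e_j$ be the $j$th unit vector. A direct check using (3) shows that, on $W$,

$$L_k\circ D_j=k_j\,(L_{k-\mathbf e_j}-L_k), \tag{9}$$

where the right side is zero if $k_j=0$. The curve $L_k\circ\exp(\lambda D_j)$, $\lambda\ge0$, stays in $K$. Hence, on all of $V$,

$$L_k\circ D_j=\sum_{k'\ne k}\lambda_{k'}(L_{k'}-L_k)\qquad\text{for some }\lambda_{k'}\ge0. \tag{10}$$

Every sum of univariate quadratics in $k'_1,\dots,k'_n$ has the form $L_{k'}(p)$ with $p\in W$. Choose $p$ so that

$$L_{k'}(p)=(k_j'-k_j)(k'_j-k_j+1)+\sum_{i\ne j}(k_i'-k_i)^2 .$$

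This is zero at $k$ and $k-\mathbf e_j$, and positive at all other integer points. By (9), $L_k(D_jp)=0$. So (10) forces $\lambda_{k'}=0$ unless $k'=k-\mathbf e_j$. If $k_j>0$, evaluating (10) at $x_j$ gives $\lambda_{k-\mathbf e_j}=k_j$. Thus (9) holds on all of $V$.

The only vertex with $x=(1,\dots,1)$ is $L_{(m,\dots,m)}$, so this vertex is the evaluation at that point. Applying (9) to $x^\alpha\in V$ and descending from it gives

$$L_k(x^\alpha)=\prod_{j=1}^n\ \prod_{i=k_j+1}^m\Big(1-\frac{\alpha_j}i\Big). \tag{11}$$

If some $x_j^{m+1}$ belonged to $V$, then (11) would give $L_0(x_j^{m+1})\ne0$, whereas (9) gives $L_0(x_j^{m+1})=0$. Hence $d\le m$. In that case (11) agrees with (3), and $K=K_m$. □

Condition (7) involves only the squares. In the extremal case it nevertheless determines the relaxation of every cross product and every higher power.

**REMARK 3.** *The Cost of Nestedness.* Without nestedness, far fewer vertices suffice. Take the secant of the parabola and its tangents at the points $(1-\cos(i\pi/s))/2$, $i=0,\dots,s$, and put $\Delta=\pi/(2s)$. Consecutive tangents meet where

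$$x=\tfrac12(1-\cos\varphi\cos\Delta),\qquad x^2-X=\tfrac14\sin^2\varphi\,\sin^2\Delta\le\Delta^2x(1-x),$$

with $\varphi$ the mean of their two angles. This polygon has $s+2$ vertices, and its relative error is at most $1/(m-1)$ once $s\ge\frac\pi2\sqrt{m-1}$. For $V=W$, a product of such polygons uses $O(\sqrt m)$ vertices per variable, against the $m+1$ that Theorem 4 requires. Measured by vertices, the slow $1/m$ convergence of RLT is therefore forced on every bounded nested scheme.

## 5. An Illustrative Example

Add to the three quadratic bound factor products the tangent at the midpoint of the interval, and consider

$$\text{Minimize}\ \{(x-9)^2:\ 0\le x\le16\}.$$

The linearized objective is $X-18x+81$. The relaxation has the vertices $(0,0)$, $(4,0)$, $(12,128)$ and $(16,256)$. Its unique optimum is $(12,128)$, of value $-7$. Since $128\ne12^2$, we split at $x=12$.

On $[0,12]$ the tangents are taken at $0$, $6$ and $12$. The last two meet at $(9,72)$, where the objective equals $-9$. Branching has lowered the bound. By Theorem 1, no finite set of further scale invariant inequalities, of any degree, makes this scheme nonregressive, because $(t-\frac12)^2$ lies in no $H_m$.

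The same scheme is nested under bisection. It is the construction of Theorem 2 with $A=\Theta=\{1/2\}$. It has four vertices and relative error $1/3$. By Theorem 4, a bounded scheme that is nested for all ratios needs five vertices for that error.

The obstruction need not come from an interior zero. The polynomial

$$p=x_1^2-x_1x_2+x_2^2$$

is positive on the unit square except at the origin. Yet $b_{(1,1)}(p)=-1/m^2$ for every $m\ge2$. Hence no nonregressive scheme implies even the mild semidefinite consequence $X_{11}-X_{12}+X_{22}\ge0$.

## 6. Conclusions and Further Considerations

Within the class of scale invariant polyhedral box relaxations, the requirement that branching never lower the bound leads back to the products (1). An inequality that these products do not imply can be used only by accepting occasional losses in the bound, by restricting the permitted splits, or by leaving the class, for instance through inherited cuts.

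Three questions remain open. First, Theorem 1 assumes that a split in any eligible variable is safe. For $n\ge2$, we do not know whether it suffices to assume this only for the variable of largest discrepancy, which is the one selected by Sherali and Tuncbilek. Second, Theorem 4 counts vertices. It would be useful to know the least number of constraints of a nested scheme with given relative error when monomials of any degree are allowed. Third, we have no arithmetic description of the finite exceptional sets.

## References

Aldous, D. and L. Shepp (1987), The Least Variable Phase Type Distribution Is Erlang, *Stochastic Models* **3**, 467–473.

Barros-González, A., J. González-Díaz, B. González-Rodríguez, and I. Rodríguez-Acevedo (2026), A Note on the Convergence Guarantees of RLT-Based Algorithms for Polynomial Optimization, arXiv:2606.21483.

Barry, P.J. and R.N. Goldman (1988), De Casteljau-Type Subdivision Is Peculiar to Bézier Curves, *Computer-Aided Design* **20**, 114–116.

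Carnicer, J.M. and J.M. Peña (1993), Shape Preserving Representations and Optimality of the Bernstein Basis, *Advances in Computational Mathematics* **1**, 173–196.

Castle, M., V. Powers, and B. Reznick (2011), Pólya's Theorem with Zeros, *Journal of Symbolic Computation* **46**, 1039–1048.

Ceán-Romero, M., J. González-Díaz, and B. González-Rodríguez (2026), Efficient Implementation of SDP Cuts in RLT-Based Global Optimization, arXiv:2612.28579.

Garloff, J., C. Jansson, and A.P. Smith (2003), Inclusion Isotonicity of Convex-Concave Extensions for Polynomials Based on Bernstein Expansion, *Computing* **70**, 111–119.

Handelman, D. (1988), Representing Polynomials by Positive Linear Functions on Compact Convex Polyhedra, *Pacific Journal of Mathematics* **132**, 35–62.

Hong, H. and V. Stahl (1995), Bernstein Form Is Inclusion Monotone, *Computing* **55**, 43–53.

Luedtke, J., M. Namazifar, and J. Linderoth (2012), Some Results on the Strength of Relaxations of Multilinear Functions, *Mathematical Programming* **136**, 325–351.

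O'Cinneide, C.A. (1991), Phase-Type Distributions and Invariant Polytopes, *Advances in Applied Probability* **23**, 515–535.

Sherali, H.D. and B.M.P. Fraticelli (2002), Enhancing RLT Relaxations via a New Class of Semidefinite Cuts, *Journal of Global Optimization* **22**, 233–261.

Sherali, H.D. and C.H. Tuncbilek (1992), A Global Optimization Algorithm for Polynomial Programming Problems Using a Reformulation-Linearization Technique, *Journal of Global Optimization* **2**, 101–112.

Sherali, H.D. and C.H. Tuncbilek (1997), New Reformulation Linearization/Convexification Relaxations for Univariate and Multivariate Polynomial Programming Problems, *Operations Research Letters* **21**, 1–9.
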